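\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem formulation}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Exact Disturbance Margins of Lossless Power Systems\\ under Small Ramp-Rate Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robustness certificates give lower bounds on the largest disturbance magnitude that a power grid can withstand. We study the true margin in the nonlinear lossless swing model with turbine governors, for disturbances that also obey a small ramp-rate limit $\rho$. Consider any radial network that is disturbed at all buses and reaches a line capacity before its angle and frequency limits. Its margin equals the static loadability limit exactly, for all $\rho$ below a threshold that is inverse polynomial in the network size and the parameter range. For general networks, we determine the loss relative to the static limit under nondegeneracy assumptions. If an angle or frequency limit binds first, the loss is $\kappa\rho+o(\rho)$, with $\kappa$ given by the linearized impulse responses. If an isolated saddle-node bifurcation binds first and lies at a corner of the disturbance box, the loss is zero for small $\rho$. If it lies on a face, a frequency-domain test decides, apart from borderline cases, whether the loss is zero, of order $\rho^2$, or asymptotic to an explicit multiple of $\rho$. A five-bus ring exhibits both kinds of loss.
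\end{abstract}

\section{Introduction}
Operators need to know how far the power injections may fluctuate before the grid loses synchronism or violates a frequency limit. The power flow equations give a static answer, which ignores overshoot and resonance. Lee, Aolaritei, Vu and Turitsyn \cite{lee} posed the dynamic question for disturbances with a separate magnitude bound at each bus, and derived a convex sufficient condition. They left open how to exploit a bound on the ramp rate. The basic issue is how much of the static margin a ramp limit recovers, and whether a positive ramp limit can recover all of it.

Earlier work falls into three groups. The first certifies safety through small-gain or Lyapunov arguments \cite{lee,aol,smith,chertkov}. These conditions are in general only sufficient, although an exact threshold is known for first-order, all-to-all Kuramoto networks \cite{db}. The second group computes limits for special inputs. Constant inputs lead to the closest saddle-node bifurcation \cite{dobson}, and to an explicit condition on trees \cite{dcb}. Periodic loads are treated in \cite{desai,admission}. The third group studies slowly varying systems and rate-induced tipping. A slow input is tracked along a uniformly stable branch of equilibria \cite{khalil,apw}, but the rate guaranteed in this way tends to zero as the branch approaches a bifurcation. Sufficient conditions against tipping are given in \cite{kiers}, and the interplay of rates and bifurcations is examined for prescribed inputs in \cite{okeeffe}.

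In this paper, we take the worst case over all disturbances with given magnitude and ramp bounds, and follow it up to the point where the equilibrium disappears. The main tool is a barrier function that remains valid at the bifurcation. To our knowledge, the result is the first exact margin against such a class of disturbances for general radial networks with inertia and governors.

There are three contributions. First, we find the asymptotic cost of a ramp when an operating limit binds (Theorem~\ref{thm:limit}). The linear problem that appears there is the classical one of a worst-case output under magnitude and rate constraints \cite{reinelt}. Second, we classify the cost when nondegenerate, isolated bifurcations bind (Theorem~\ref{thm:fold}). Outside borderline cases it is linear, quadratic, or exactly zero. For one prescribed sweep, the threshold behind the linear law is that of slow passage through a transcritical point \cite{ks}; we show that no other disturbance is worse to first order. The frequency test is an analogue of the $\pi$-test of periodic control \cite{bfg}. Third, for radial networks disturbed at every bus and limited by line capacity, we obtain a closed formula with no nondegeneracy assumption, valid for an inverse polynomial ramp limit (Theorem~\ref{thm:radial}).

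Section II states the problem and Section III collects preliminaries. Section IV treats general networks and Section V radial ones. Section VI gives examples, and Section VII concludes.

\section{System Model and Problem Formulation}
The grid is a connected graph with $n\ge2$ buses, divided into generators $\mathcal G$ and loads $\mathcal L$, with line set $\mathcal E$. For a vector $\theta$ on the buses, $\theta_{kj}=\theta_k-\theta_j$. The Euclidean norm is $|\cdot|$. Positive constants denoted by $C$ may change from line to line and never depend on $\rho$ or on the disturbance.

\subsection{Power System Model}
We use the model of \cite{lee}:
\begin{equation}\label{model}
\begin{aligned}
M_k\ddot\delta_k+D_k\dot\delta_k+\textstyle\sum_j\phi_{kj}\sin\delta_{kj}&=p_k, &&k\in\mathcal G,\\
T_k\dot p_k+p_k+\dot\delta_k/R_k&=P_k+\bar u_ku_k, &&k\in\mathcal G,\\
D_k\dot\delta_k+\textstyle\sum_j\phi_{kj}\sin\delta_{kj}&=P_k+\bar u_ku_k, &&k\in\mathcal L.
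\end{aligned}
\end{equation}
The parameters $M_k,D_k,T_k,R_k$ and the line capacities $\phi_{kj}$ are positive, and $\sum_kP_k=0$. The profile $\bar u\ge0$ is fixed. The disturbance $u$ has one coordinate for each bus with $\bar u_k>0$.

The state $x$ consists of the line angles $\delta_{kj}$, the generator frequencies $y_k=\dot\delta_k$, and the powers $p_k$. Then \eqref{model} reads $\dot x=f(x)+Bu$, and all derivatives of $f$ are bounded. The \emph{limits} confine each line angle and each generator frequency to a compact interval. We write them as finitely many affine inequalities $g_j(x)\le0$.

Put $d_k=D_k+1/R_k$ at generators, $d_k=D_k$ at loads, and $d=\sum_kd_k$. If $\sum_kd_kw_k=0$, the sum on the left below is a linear function of $x$, and \eqref{model} gives
\begin{equation}\label{momentum}
\frac{d}{dt}\sum_kw_k(d_k\delta_k+M_ky_k+T_kp_k)
=\sum_kw_k(P_k+\bar u_ku_k)-\sum_{(k,j)\in\mathcal E}\phi_{kj}w_{kj}\sin\delta_{kj}.
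\end{equation}
The terms with $M_k$ and $T_k$ are absent at loads.

\subsection{Static Loadability Limit}
A steady state solves $f(x)+Bu=0$ for a constant $u$. All buses then have the frequency $\Omega=\sum_k\bar u_ku_k/d$. Let $L(x)$ be the Laplacian with weights $\phi_{kj}\cos\delta_{kj}$. A steady state is \emph{regular} if $\theta^TL(x)\theta>0$ for all nonconstant $\theta$. The operating point $x^*$ is a regular steady state for $u=0$, strictly inside the limits.

\begin{definition}
Let $U_\lambda=\{u:\|u\|_\infty\le\lambda\}$. The static limit $\lambda_s$ is the supremum of the $\lambda$ for which $x^*$ extends to a continuous branch $X(u)$, $u\in U_\lambda$, of regular steady states strictly inside the limits.
\end{definition}

We assume that $\lambda_s$ is finite and that $X$ extends continuously to $U=U_{\lambda_s}$. In Section V this holds automatically.

\subsection{Problem Formulation}
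A Lipschitz disturbance is \emph{$(\lambda,\rho)$-admissible} if $u(0)=0$, $\|u(t)\|_\infty\le\lambda$ and $\|\dot u(t)\|_\infty\le\rho$. Statements about derivatives hold almost everywhere. A disturbance is \emph{safe} if the trajectory from $x^*$ respects the limits for all $t\ge0$.

\begin{problem}
Find the margin $\lambda(\rho)$, the supremum of the $\lambda$ for which every $(\lambda,\rho)$-admissible disturbance is safe.
\end{problem}

\section{Definitions and Preliminaries}
The first two lemmas are standard.

\begin{lemma}\label{lem:basic}
(i) For constant $u$, there is an energy function that strictly decreases along every trajectory other than a steady state. Hence all limit points of a bounded forward or backward trajectory are steady states.

(ii) If $L(x)\succeq0$ at a steady state, the nonzero eigenvalues of $Df(x)$ have negative real parts. The kernel of $Df(x)$ consists of the pure angle deviations $\theta$ with $L(x)\theta=0$. In particular, $Df$ is Hurwitz at regular steady states.
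\end{lemma}
\begin{proof}
(i) With $\bar p_k=P_k+\bar u_ku_k-\Omega/R_k$, the function
\[
\tfrac12\sum_{\mathcal G}\big[M_k(y_k-\Omega)^2+R_kT_k(p_k-\bar p_k)^2\big]-\sum_{\mathcal E}\phi_{kj}\cos\delta_{kj}-\sum_k(P_k+\bar u_ku_k-d_k\Omega)\delta_k
\]
has derivative $-\sum_kD_k(\dot\delta_k-\Omega)^2-\sum_{\mathcal G}R_k(p_k-\bar p_k)^2$.

(ii) Let $Z(s)$ be diagonal, with entries $M_ks+D_k+1/(R_k(1+T_ks))$ at generators and $D_k$ at loads. Take an eigenvector with eigenvalue $s$, $\operatorname{Re}s\ge0$, angles $\theta$ and bus frequencies $\nu$. Then $Z(s)\nu+L\theta=0$ and $\nu_{kj}=s\theta_{kj}$. If $s\ne0$, the matrix $Z(s)+L/s$ has positive definite Hermitian part and annihilates $\nu$, so the eigenvector vanishes. If $s=0$, then $\nu$ is constant, and summing the equations gives $\nu=0$.
\end{proof}

\begin{lemma}[\textbf{Tracking}, cf.\ \cite{khalil}]\label{lem:track}
Let $X$ be regular on a compact set $\cK$. Suppose that $u(t)\in\cK$ and $\|\dot u\|_\infty\le\rho$ on $[t_0,t_1]$, and put $\tilde x=x-X(u)$. If $\rho$ and $|\tilde x(t_0)|$ are small enough, then $|\tilde x(t)|\le C(|\tilde x(t_0)|+\rho)$ on $[t_0,t_1]$. The constants do not depend on $t_0,t_1$.
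\end{lemma}
\begin{proof}
Let $J(u)=Df(X(u))$, and let $W(u)$ solve $J^TW+WJ=-I$. The derivative of $\tilde x^TW(u)\tilde x$ is at most $-|\tilde x|^2+C(|\tilde x|^3+\rho|\tilde x|^2+\rho|\tilde x|)$.
\end{proof}

We next describe how regularity is lost. Let $u_c\in U$ and $x_c=X(u_c)$, with line angles $\delta^c_{kj}$. By continuity, $L(x_c)\succeq0$. Suppose that its kernel is spanned by the constants and one more vector $w$, normalized by $\sum d_kw_k=0$ and $\sum d_kw_k^2=1$. Let $\hat w$ be the state deviation with line angles $w_{kj}$ and other entries zero. Let $\ell^Tx$ be the sum on the left of \eqref{momentum}, so that $\ell^T\hat w=1$.

On real or complex state deviations with line angles $\theta_{kj}$, define the quadratic form
\[
N=\tfrac12\sum_{(k,j)\in\mathcal E}\phi_{kj}\sin(\delta^c_{kj})\,w_{kj}\,|\theta_{kj}|^2 ,
\]
and write $N(\cdot,\cdot)$ for its polarization. Put $a=N(\hat w)$, $b_k=\bar u_kw_k$, $v=u-u_c$ and $\xi=\ell^T(x-x_c)$. Expanding \eqref{momentum} gives
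\begin{equation}\label{xi}
\dot\xi=b^Tv+N(x-x_c)+O(|x-x_c|^3).
\end{equation}
Thus $\ell^TDf(x_c)=0$ and $\ell^TB=b^T$. By Lemma~\ref{lem:basic}, the restriction $A$ of $Df(x_c)$ to $\ker\ell^T$ is Hurwitz.

Let $\cA$ be the set of coordinates with $|u_{c,k}|=\lambda_s$. The remaining, \emph{free}, coordinates form the set $\cF$. Vectors in $\R^{\cF}$ are padded with zeros when needed.

\begin{definition}[\textbf{Nondegenerate Fold}]\label{def:fold}
The input $u_c$ is a nondegenerate fold if, for one choice of the sign of $w$:
\begin{itemize}
\item[(i)] $a>0$;
\item[(ii)] $b_ku_{c,k}>0$ for $k\in\cA$, and $b_k=0$ for $k\in\cF$;
\item[(iii)] the form $q(\nu)=a(c^T\nu)^2-N(S\nu)$ is positive definite on $\R^{\cF}$, where $S\nu=-A^{-1}B\nu$ and $c^T\nu=N(\hat w,S\nu)/a$.
\end{itemize}
It is a \emph{corner} if $\cF$ is empty. It is \emph{isolated} if $x_c$ is the only steady state for $u_c$ that respects the limits.
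\end{definition}

Conditions (i)--(iii) describe an ordinary saddle-node that satisfies the strict first- and second-order conditions for being closest to $u=0$ in the maximum norm.

Near such a fold, let $v_{\cF}$ be the free part of $v$, and set
\[
x-x_c=\xi\hat w+Sv_{\cF}+\eta,\qquad \zeta=\xi+c^Tv_{\cF},\qquad m=|\zeta|+|v_{\cF}|+|\eta|.
\]
For $u\in U$, define $\Delta\ge0$ and $\sigma\ge0$ by
\begin{equation}\label{slack}
\Delta=-b^Tv=\sum_{k\in\cA}|b_k||v_k|,\qquad a\sigma^2=q(v_{\cF})+\Delta .
\end{equation}
Then $|v|\le C\sigma$, and $\Delta\ge\|b\|_1\mu$ on $U_{\lambda_s-\mu}$. Since $N(\xi\hat w+Sv_{\cF})=a\zeta^2-q(v_{\cF})$, the dynamics become
\begin{subequations}\label{normal}
\begin{align}
\dot\zeta&=a(\zeta^2-\sigma^2)+c^T\dot v_{\cF}+O(m|\eta|+m^3),\label{nz}\\
\dot\eta&=A\eta-S\dot v_{\cF}+O(\Delta+m^2).\label{ne}
\end{align}
\end{subequations}
Every nearby steady state therefore has $\eta=O(\sigma^2)$ and $\zeta=\pm\sigma+O(\sigma^2)$. Moreover,
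\begin{equation}\label{slope}
\ell^TDf(x)\hat w=-w^TL(x)w=2a\zeta+O(|\eta|+m^2).
\end{equation}
As $L\succeq0$ on the operating branch, $X(u)$ has $\zeta=-\sigma+O(\sigma^2)$.

Finally, for $\omega\in\R$ and $\nu\in\mathbf C^{\cF}$, let $\Theta_\omega\nu$ be the vector of line angles of $(i\omega I-A)^{-1}B\nu$, and define
\[
Q_\omega(\nu)=N\big((i\omega I-A)^{-1}B\nu\big).
\]
This Hermitian form measures the mean drift toward collapse that is caused by an oscillation at the free buses. For real $\nu$, $Q_0(\nu)=a(c^T\nu)^2-q(\nu)$.

\section{Stability Analysis under Ramp Limits}

\subsection{An Angle or Frequency Limit Binds First}
Suppose that $X$ is regular on all of $U$, and put $G_j(u)=g_j(X(u))$. Call $(j,u_c)$ \emph{active} if $u_c\in U$ and $G_j(u_c)=0$. The impulse response $h_{j,u}(s)=\nabla g_j^Te^{J(u)s}B$ has integral $\nabla G_j(u)^T$. For an active pair, let
\begin{equation}\label{lp}
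\Gamma(j,u_c)=\sup\Big\{\int_0^\infty h_{j,u_c}(s)\nu(s)\,ds:\ \|\dot\nu\|_\infty\le1,\ \ u_{c,k}\nu_k(s)\le0\text{ whenever }|u_{c,k}|=\lambda_s\Big\}.
\end{equation}
Since $u_c$ maximizes $G_j$ on $U$, every feasible $\nu$ has $\nabla G_j(u_c)^T\nu(0)\le0$. Hence $0\le\Gamma\le\int_0^\infty s\|h_{j,u_c}(s)\|_1ds$. Problem \eqref{lp} splits into one linear program over scalar functions for each disturbed bus.

\begin{theorem}\label{thm:limit}
Let $X$ be regular on $U$, and let $\nabla G_j(u_c)\ne0$ for every active pair. Then, as $\rho\to0$,
\[
\lambda(\rho)=\lambda_s-\kappa\rho+o(\rho),\qquad
\kappa=\sup_{(j,u_c)\text{ active}}\frac{\Gamma(j,u_c)}{\|\nabla G_j(u_c)\|_1}.
\]
\end{theorem}
\begin{proof}
The branch is regular on a slightly larger box. Extend $u$ by $0$ and $x$ by $x^*$ to negative times. Lemma~\ref{lem:track} gives $x(t-s)-X(u(t))=O(\rho(1+s))$. Linearizing at $X(u(t))$ yields, uniformly in $t$,
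\begin{equation}\label{expand}
g_j(x(t))=G_j(u(t))+\int_0^\infty h_{j,u(t)}(s)\,[u(t-s)-u(t)]\,ds+O(\rho^2).
\end{equation}
Fix $\kappa'\in\R$ and put $\lambda=\lambda_s-\kappa'\rho$. At an active pair, $\nabla G_j(u_c)^Tu_c=\lambda_s\|\nabla G_j(u_c)\|_1$.

Let $\kappa'<\kappa$. Choose an active pair and a feasible $\nu$ with $\int h_{j,u_c}\nu>\kappa'\|\nabla G_j(u_c)\|_1$. Fix a large $s_0$. For small $\rho$ and large $t$, some admissible disturbance satisfies
\begin{equation}\label{rescale}
u(t-s)=(\lambda/\lambda_s)u_c+\rho\nu(s)
\end{equation}
for $0\le s\le s_0$. The part $s>s_0$ of the integral in \eqref{expand} is an arbitrarily small multiple of $\rho$. Up to this error and $o(\rho)$, the right side of \eqref{expand} equals $\rho(\int h_{j,u_c}\nu-\kappa'\|\nabla G_j(u_c)\|_1)>0$. The disturbance is unsafe.

Let $\kappa'>\kappa$, and suppose that $g_j(x(t))>0$ along a sequence of admissible disturbances and times with $\rho\to0$. By \eqref{expand}, $G_j(u(t))\ge-C\rho$. Along a subsequence, $j$ is fixed and $u(t)\to u_c$, with $(j,u_c)$ active.

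Obtain $u'\in U$ from $u(t)$ by replacing coordinate $k$ with $u_{c,k}$ whenever $\partial_kG_j(u_c)\ne0$. We have $G_j(u')\le0$, and all terms of $\nabla G_j(u_c)^T(u(t)-u_c)$ are nonpositive. The mean value theorem gives
\[
-C\rho\le G_j(u(t))\le(1-o(1))\,\nabla G_j(u_c)^T(u(t)-u_c).
\]
Thus $G_j(u(t))\le\nabla G_j(u_c)^T(u(t)-u_c)+o(\rho)$. Now define $\nu$ by \eqref{rescale} for all $s\ge0$. It is feasible in \eqref{lp}, so \eqref{expand} gives
\[
g_j(x(t))\le\rho\big(\Gamma(j,u_c)-\kappa'\|\nabla G_j(u_c)\|_1\big)+o(\rho)<0,
\]
a contradiction.
\end{proof}

\subsection{A Fold Binds First}
In this subsection, $X(u)$ is strictly inside the limits on $U$, and is regular except at finitely many nondegenerate folds. The constants of Lemma~\ref{lem:track} blow up near these points. We replace it there by two scalar inequalities.

\begin{lemma}\label{lem:riccati}
Let $W$ solve $A^TW+WA=-I$ on $\ker\ell^T$. For each $\varepsilon\in(0,1)$ there are $\gamma,C_\varepsilon>0$ and a neighborhood of $(x_c,u_c)$ in which, for $u\in U$, the functions $\zeta_\pm=\zeta\pm\gamma\eta^TW\eta$ satisfy
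\begin{subequations}
\begin{align}
\dot\zeta_+&\le(1+\varepsilon)a\zeta_+^2-(1-\varepsilon)a\sigma^2+c^T\dot v_{\cF}+C_\varepsilon|\dot v_{\cF}|^2,\label{plus}\\
\dot\zeta_-&\ge(1-\varepsilon)a\zeta_-^2-(1+\varepsilon)a\sigma^2+c^T\dot v_{\cF}-C_\varepsilon|\dot v_{\cF}|^2.\label{minus}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
By \eqref{ne},
\[
\tfrac{d}{dt}\,\eta^TW\eta\le-\tfrac12|\eta|^2+C|\dot v_{\cF}|^2+C|\eta|(\Delta+m^2).
\]
Since $|v_{\cF}|\le C\sigma$, the term $O(m|\eta|)$ in \eqref{nz} is at most $\frac\varepsilon2a(\zeta^2+\sigma^2)+C'_\varepsilon|\eta|^2$ in absolute value. Take $\gamma=2C'_\varepsilon+2$. All other errors, including the replacement of $\zeta^2$ by $\zeta_\pm^2$, are at most $C''_\varepsilon m(\Delta+m^2)$. In a small neighborhood this is at most $\frac\varepsilon2a(\zeta^2+\sigma^2)+|\eta|^2$.
\end{proof}

Only the rates of the free coordinates appear in Lemma~\ref{lem:riccati}. Moving a coordinate in $\cA$ away from the fold gives a first-order gain $\Delta$, which outweighs the second-order effect of the transient it excites. This is why corners will cost nothing.

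\begin{definition}
A smooth function $\cB(x,u)$ is a \emph{barrier} for a disturbance at the fold $u_c$ if, for some $\vartheta\in[0,1)$,
\begin{equation}\label{barrier}
|\cB-\zeta|\le\vartheta\sigma+Cm^2\qquad\text{and}\qquad\dot\cB\le C|\cB|
\end{equation}
along the trajectory, whenever $(x,u)$ lies in a given neighborhood of $(x_c,u_c)$.
\end{definition}

\begin{lemma}[\textbf{Trapping}]\label{lem:trap}
There is $\rho_0>0$, depending only on the system and on the constants and neighborhoods in \eqref{barrier}, with the following property. Every $(\lambda_s,\rho)$-admissible disturbance with $\rho\le\rho_0$ that has a barrier at each fold is safe.
\end{lemma}
\begin{proof}
Fix a small $r>0$ such that the sets $\{\sigma\le r\}$ of the different folds are disjoint and do not contain $0$. Let $\cK\subset U$ be the set on which $\sigma\ge r/2$ for all folds. Constants $C_r$ may depend on $r$, while the others do not. Assume $\rho\le r^3$.

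\emph{A trap near the fold.} For $\sigma\le r$, consider
\[
\Lambda=\{|\zeta|\le2r,\quad\eta^TW\eta\le r^3,\quad\cB<0\}.
\]
There $m=O(r)$ and $\eta=O(r^{3/2})$. By Gronwall's inequality, $\cB$ stays negative. Hence $\zeta\le\vartheta\sigma+Cr^2<2r$. On $\zeta=-2r$, \eqref{nz} gives $\dot\zeta\ge3ar^2-Cr^{5/2}>0$. On $\eta^TW\eta=r^3$, the derivative of $\eta^TW\eta$ is at most $-|\eta|^2+Cr^2|\eta|<0$. So the trajectory cannot leave $\Lambda$ while $\sigma\le r$. In $\Lambda$ we have $|x-X(u)|\le Cr$, and the limits hold.

\emph{Recovery of tracking.} Let the state be in $\Lambda$, with $r/2\le\sigma\le r$. The error $\tilde x=x-X(u)$ satisfies $\dot{\tilde x}=\bar J\tilde x-\frac{d}{dt}X(u)$, where $\bar J$ is the average of $Df$ over the segment from $X(u)$ to $x$. We have $\bar J=Df(x_c)+O(r)$ and, by \eqref{slope},
\[
\ell^T\bar J\hat w=a(\zeta-\sigma)+O(r^{3/2})\le-a(1-\vartheta)r/4 .
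\]
Write $\tilde x=\tilde\xi\hat w+\tilde\eta$ with $\ell^T\tilde\eta=0$, and let $V=\tilde\xi^2+\tilde\eta^TW\tilde\eta$. For small $r$,
\[
\dot V\le-\tfrac12a(1-\vartheta)r\tilde\xi^2-|\tilde\eta|^2+Cr|\tilde\eta||\tilde x|+C_r\rho|\tilde x|\le-\frac rCV+C_r\rho\sqrt V .
\]
Since $\sigma^2$ is Lipschitz in $u$, a passage from $\sigma=r/2$ to $\sigma=r$ takes time at least $r^2/(C\rho)$. At its end,
\begin{equation}\label{recover}
|\tilde x|\le Ce^{-r^3/(C\rho)}+C_r\rho\le C_r\rho .
\end{equation}

\emph{Induction.} Initially $\tilde x=0$. Lemma~\ref{lem:track} on $\cK$ gives $|\tilde x|\le C_r\rho$ until $\sigma=r/2$ at some fold. At that time
\[
\cB\le-(1-\vartheta)r/2+Cr^2+C_r\rho<0,\qquad|\eta|\le Cr^2+C_r\rho,
\]
so the state lies in $\Lambda$ if $\rho$ is small. It stays there until $\sigma=r$, if that ever happens. Then \eqref{recover}, applied from the last time at which $\sigma=r/2$, lets us restart Lemma~\ref{lem:track}. The bound \eqref{recover} does not depend on the error at entry, so the constants do not accumulate. Each cycle takes time at least $r^2/(C\rho)$, and the limits hold throughout.
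\end{proof}

The next lemma turns a local escape into a violation of the limits.

\begin{lemma}\label{lem:iso}
Let the fold $u_c$ be isolated. For each $r_1>0$ there are $r_2,t_*>0$ with the following property. If a disturbance with values in $U_{2\lambda_s}$ is safe and $|u-u_c|\le r_2$ on $[t-t_*,t+t_*]\subset[0,\infty)$, then $|x(t)-x_c|\le r_1$. Moreover, $\lambda(\rho)\le\lambda_s$ for all $\rho>0$.
\end{lemma}
\begin{proof}
The limits bound the angles and frequencies, and the governor equation then bounds $p$. If the first claim failed, the Arzel\`a--Ascoli theorem would give a bounded solution on $\R$ for $u=u_c$, within the limits and with $|x(0)-x_c|\ge r_1$. By Lemma~\ref{lem:basic} and isolation, it tends to $x_c$ in both time directions. Its energy is then constant, so it equals $x_c$, a contradiction.

Now ramp to the input with $v_{\cF}=0$ and $v_k=\mu\operatorname{sgn}u_{c,k}$ for $k\in\cA$, where $\mu>0$ is small, and hold it. If this were safe, there would be a steady state close to $x_c$. At that state $\eta=O(\mu+\xi^2)$, and \eqref{xi} would give $0=(\|b\|_1\mu+a\xi^2)(1+o(1))$, which is impossible.
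\end{proof}

\begin{theorem}[\textbf{Cost of a Ramp at the Loadability Limit}]\label{thm:fold}
Let $X$ be strictly inside the limits on $U$, and regular except at finitely many nondegenerate isolated folds.
\begin{itemize}
\item[(a)] As $\rho\to0$, $\lambda(\rho)=\lambda_s-\kappa\rho+o(\rho)$, where
\begin{equation}\label{kappa}
\kappa=\max_{\text{folds}}\ \frac1{\|b\|_1}\ \max_{\nu\in\R^{\cF},\ \|\nu\|_\infty\le1}\Big(c^T\nu-\sqrt{q(\nu)/a}\Big).
\end{equation}
Thus $\kappa>0$ if and only if $Q_0$ takes a positive value at some fold.
\item[(b)] If $Q_0$ is negative definite at every fold, and $Q_\omega$ takes a positive value for some fold and some $\omega$, then $\rho^2/C\le\lambda_s-\lambda(\rho)\le C\rho^2$ for small $\rho$.
\item[(c)] If there is $\varepsilon_0>0$ such that $Q_\omega(\nu)\le-\varepsilon_0|\Theta_\omega\nu|^2$ for all folds, all $\omega$ and all $\nu$, then $\lambda(\rho)=\lambda_s$ for all sufficiently small $\rho>0$. This holds in particular if every fold is a corner.
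\end{itemize}
The lower bounds on $\lambda(\rho)$ do not require isolation.
\end{theorem}
\begin{proof}
Write $\lambda=\lambda_s-\mu$ with $\mu\ge0$.

\emph{Step 1: safety at corners and in (a), (b).} At a corner, \eqref{plus} shows that $\cB=\zeta_+$ is a barrier for every disturbance with values in $U$.

At any other fold, choose $\beta\in\R^{\cF}$ and $\vartheta<1$ with $|\beta^T\nu|\le\vartheta\sqrt{q(\nu)/a}$ for all $\nu$. Choose $\varepsilon$ with $(1+\varepsilon)\vartheta^2\le1-\varepsilon$, and put $\cB=\zeta_+-\beta^Tv_{\cF}$. The first condition in \eqref{barrier} holds, and $a\zeta_+^2\le\vartheta^2q(v_{\cF})+C|\cB|$. By \eqref{plus} and \eqref{slack}, every $(\lambda,\rho)$-admissible disturbance gives
\begin{equation}\label{key}
\dot\cB\le C|\cB|-(1-\varepsilon)\|b\|_1\mu+\|c-\beta\|_1\rho+C\rho^2 .
\end{equation}
The vectors $\beta$ allowed by $\vartheta=1$ form an ellipsoid with support function $\sqrt{q/a}$. By the minimax theorem, the minimum of $\|c-\beta\|_1$ over this ellipsoid is the inner maximum in \eqref{kappa}.

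Given $\kappa'>\kappa$, take $\vartheta$ near $1$, $\beta$ equal to $\vartheta$ times a minimizer, and $\varepsilon$ small. Then \eqref{key} makes $\cB$ a barrier for $\mu=\kappa'\rho$ and small $\rho$. If $Q_0$ is negative definite, we may take $\beta=c$, and $\mu=C\rho^2$ suffices. Lemma~\ref{lem:trap} gives the lower bounds on $\lambda(\rho)$ in (a) and (b).

\emph{Step 2: the worst disturbance in (a).} By Lemma~\ref{lem:iso} we may assume $\kappa>0$. Take a fold and a vector $\nu$ attaining \eqref{kappa}. Suppose that all $(\lambda,\rho)$-admissible disturbances are safe, with $\mu\le\kappa\rho$.

Fix $\varepsilon$, and put $a'=(1-\varepsilon)a$ and $q'=(1+\varepsilon)q(\nu)$. Truncating a Gaussian gives a smooth $\psi$, supported in some interval $[-\tau_0,\tau_0]$, with
\[
\int\psi^2\,d\tau=1,\qquad\int\big(\psi'^2/a'+q'\tau^2\psi^2\big)\,d\tau\le\sqrt{q'/a'}+\varepsilon .
\]
Hold $u_k=\lambda\operatorname{sgn}u_{c,k}$ for $k\in\cA$, and sweep $v_{\cF}=\rho(t-t_0)\nu$ for $|t-t_0|\le\tau_0/\sqrt\rho$. Precede the sweep by a ramp from $0$ and a long pause, and keep $u$ constant afterwards. For small $\rho$ this is admissible, and by Lemma~\ref{lem:iso} inequality \eqref{minus} holds throughout the sweep:
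\[
\dot\zeta_-\ge a'\zeta_-^2-q'\rho^2(t-t_0)^2+\alpha,\qquad
\alpha=\rho c^T\nu-(1+\varepsilon)\|b\|_1\mu-C\rho^2 .
\]
Multiply by $\Psi^2$, where $\Psi(t)=\psi(\sqrt\rho\,(t-t_0))$, and integrate by parts. Since $-2\Psi\dot\Psi\zeta_--a'\Psi^2\zeta_-^2\le\dot\Psi^2/a'$, we obtain $\alpha\le\rho(\sqrt{q'/a'}+\varepsilon)$. Letting $\rho\to0$ and then $\varepsilon\to0$ shows $\mu\ge(\kappa-o(1))\rho$.

\emph{Step 3: an unsafe disturbance in (b).} Take $\omega\ne0$ and $\nu$ with $Q_\omega(\nu)>0$ and $|\omega|\|\nu\|_\infty=1$. Suppose that all $(\lambda,\rho)$-admissible disturbances are safe, with $\mu\le\rho^2$. After an initial ramp, hold the coordinates in $\cA$ as in Step 2, and apply $v_{\cF}=\rho\operatorname{Re}(\nu e^{i\omega t})$. Fix a small $r_1$. For small $\rho\le r_1$, Lemma~\ref{lem:iso} gives $|x-x_c|\le r_1$ at all late times. Write
\[
x-x_c=\xi\hat w+\rho\chi_0+\chi_1,\qquad \chi_0=\operatorname{Re}\big((i\omega I-A)^{-1}B\nu\,e^{i\omega t}\big).
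\]
Let $\langle\cdot\rangle$ denote the long-time average, along a sequence of horizons on which the averages below converge. Put $E^2=\langle|x-x_c|^2\rangle\le r_1^2$.

We have $\dot\chi_1=A\chi_1+O(\mu+|x-x_c|^2)$ with $A$ Hurwitz. Hence $\langle|\chi_1|^2\rangle^{1/2}\le C(\mu+r_1E)$, and so $E^2\le C(\langle\xi^2\rangle+\rho^2)$. Since $\chi_0$ has a bounded primitive, integration by parts and \eqref{xi} give $|\langle\xi\chi_0\rangle|\le C\langle|\dot\xi|\rangle\le C(\mu+E^2)$. Averaging \eqref{xi} now yields
\[
0\ge-\|b\|_1\mu+a\langle\xi^2\rangle+\tfrac12\rho^2Q_\omega(\nu)-Cr_1\big(\mu+\langle\xi^2\rangle+\rho^2\big).
\]
Here $C$ does not depend on $r_1$. For small $r_1$, this forces $\mu\ge\rho^2/C$.

\emph{Step 4: safety in (c).} It remains to build a barrier with $\mu=0$ at a fold that is not a corner. Replace each free generator by a load bus with damping $d_k$. Each trajectory of the original system, with $y_k$ and $p_k$ of these generators deleted, is a trajectory $x'$ of the new system for suitable free inputs. The objects $L(x_c)$, $w$ and $N$ are unchanged. So is $\xi$, because $w_k=0$ on $\cF$. Write $x'-x_c'=\xi\hat w+\chi$. Then
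\[
\dot\chi=A'\chi+B'v'+O(\Delta+|x'-x_c'|^2),
\]
where $v'$ is the new free input, and $A'$ is Hurwitz by Lemma~\ref{lem:basic}.

For $\omega\ne0$, the angle responses to the free inputs are, in both systems, exactly the $\theta$ with
\[
\big[(i\omega Z(i\omega)+L(x_c))\theta\big]_k=0\qquad\text{for all buses }k\notin\cF .
\]
In such a response, each remaining generator has $|y_k|\le|(L\theta)_k|/D_k$ and $|p_k|\le|y_k|/R_k$. So the line angles control the whole state, uniformly in $\omega$. The hypothesis therefore gives $\varepsilon_1>0$ such that
\[
N(\chi)+\varepsilon_1|\chi|^2\le0\qquad\text{for all }\chi=(i\omega I-A')^{-1}B'\nu .
\]
The case $\omega=0$ follows by continuity.

For a controllable pair with no imaginary eigenvalues, the Kalman--Yakubovich--Popov lemma \cite{rantzer} states that this inequality is equivalent to the existence of a symmetric $W_1$ with $N(\chi)+\varepsilon_1|\chi|^2+2\chi^TW_1(A'\chi+B'\nu)\le0$ for all real $\chi,\nu$. Apply it on the controllable subspace. The component orthogonal to that subspace has autonomous Hurwitz linear dynamics. Adding a large multiple of its quadratic Lyapunov function absorbs the cross terms, and gives a symmetric $W'$ with
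\[
N(\chi)+2\chi^TW'(A'\chi+B'\nu)\le-\tfrac12\varepsilon_1|\chi|^2\qquad\text{for all }\chi,\nu .
\]
Put $\cB=\xi+\chi^TW'\chi$. By \eqref{xi} and $|\xi|\le|\cB|+C|\chi|^2$, near the fold we have
\[
\dot\cB\le-\Delta-\tfrac12\varepsilon_1|\chi|^2+C|x'-x_c'|\big(\Delta+|\xi|+|\chi|^2\big)\le C|\cB| .
\]
Finally, $\Theta_0$ is injective because $q$ is positive definite, so $Q_0$ is negative definite. Hence $|\cB-\zeta|\le|c^Tv_{\cF}|+Cm^2\le\vartheta\sigma+Cm^2$ for some $\vartheta<1$. Lemmas~\ref{lem:trap} and \ref{lem:iso} complete the proof.
\end{proof}

\begin{remark}
If only one bus is disturbed, as in the bus-by-bus study of \cite{lee}, then $U$ is an interval and every fold is a corner. Under the assumptions of Theorem~\ref{thm:fold}, the static limit is then exact for small $\rho$, whatever the topology, the inertias and the governor constants.
\end{remark}

\section{Computation of the Disturbance Bound in Radial Networks}
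Let the graph be a tree, and let $|\delta^*_e|<\pi/2$ on every line at the operating point. Removing the line $e=(i,j)$ leaves two sets of buses, $I_e\ni i$ and its complement. Put $d_e=\sum_{k\in I_e}d_k$, and define
\[
H_{ek}=\begin{cases}1-d_e/d,&k\in I_e,\\-d_e/d,&k\notin I_e.\end{cases}
\]
The steady flow on $e$ is $F_e(u)=\phi_e\sin\delta_e^*+\sum_kH_{ek}\bar u_ku_k$, and $X(u)$ has line angles $\arcsin(F_e(u)/\phi_e)$. A line first reaches its capacity at
\begin{equation}\label{formula}
\lambda_0=\min_{e\in\mathcal E}\frac{\phi_e(1-|\sin\delta_e^*|)}{\sum_k|H_{ek}|\bar u_k}.
\end{equation}

\begin{theorem}[\textbf{Exact Margin of Radial Networks}]\label{thm:radial}
There is an absolute constant $C_0$ with the following property. Consider a radial network with $\bar u_k>0$ at every bus. Let $K\ge n$ be such that $\lambda_0$ and all $M_k,D_k,R_k,T_k,\phi_e,\bar u_k$ lie in $[1/K,K]$. Suppose that the limits allow
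\[
|\delta_e|\le\frac\pi2+\frac1K,\qquad|y_k|\le\frac{\lambda_0}{d}\sum_j\bar u_j+\frac1K .
\]
Then
\[
\lambda(\rho)=\lambda_0\qquad\text{for all }0<\rho\le K^{-C_0},
\]
and for these $\rho$ every $(\lambda_0,\rho)$-admissible disturbance is safe.
\end{theorem}
\begin{proof}
\emph{Necessity.} If $\lambda>\lambda_0$, ramp to an input in $U_\lambda$ with $|F_e(u)|>\phi_e$ and hold it. Apply \eqref{momentum} with $w_k=H_{ek}$. Its right side is $F_e(u)-\phi_e\sin\delta_e$, which has one sign and is bounded away from zero. The state is therefore unbounded, and the limits are violated.

\emph{The folds are distinct corners.} Here $\lambda_s=\lambda_0$. Call a positive quantity \emph{moderate} if it and its reciprocal are bounded by an absolute power of $K$.

For each signed line $(e,\pm)$, the slack $\phi_e\mp F_e(u)$ is nonnegative on $U$. It is smallest at the corner $u^{e,\pm}$ with entries $\pm\lambda_0\operatorname{sgn}H_{ek}$. Distinct lines of a tree define distinct cuts, so these corners are distinct. Hence at $u^{e,\pm}$ every other signed line has slack at least the moderate number $s_0=2\lambda_0\min_{e,k}|H_{ek}|\bar u_k$.

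To treat nearly saturated lines uniformly, let $u_c=(1+\mu)u^{e,\pm}$, where $\mu\ge0$ makes the slack of $(e,\pm)$ zero. If $\mu\lambda_0\sum_k\bar u_k>s_0/2$, this slack has a moderate lower bound on $U$, and we discard $(e,\pm)$. Otherwise all other slacks at $u_c$ are at least $s_0/2$. At the corresponding steady state $x_c$, only the weight of $e$ in $L$ vanishes. With $\varsigma=\sqrt{d/(d_e(d-d_e))}$, we find
\[
w_k=\pm\varsigma H_{ek},\qquad a=\tfrac12\phi_e\varsigma^3,\qquad
\Delta=\varsigma\big(\phi_e\mp F_e(u)\big)=\sum_k|b_k||v_k|\quad\text{on }U.
\]
Lemmas~\ref{lem:riccati} and \ref{lem:trap} use the position of $u_c$ relative to $U$ only through \eqref{slack}. They therefore apply, with $\cF$ empty, even if $\mu>0$. At each retained point, $\zeta_+$ with $\varepsilon=1/2$ is a barrier with $\vartheta=0$. This proves safety for $\rho\le\rho_0$.

\emph{Size of $\rho_0$.} We need one estimate. Consider the linearization of \eqref{model} on a forest with moderate positive line weights. Let $\theta$ be the angle deviations and $\varrho=L\theta$, and let $y,p$ now denote deviations. The quadratic energy
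\[
V_0=\tfrac12\theta^TL\theta+\tfrac12\sum_{\mathcal G}(M_ky_k^2+R_kT_kp_k^2)
\]
has derivative $-\sum_{\mathcal G}(D_ky_k^2+R_kp_k^2)-\sum_{\mathcal L}\varrho_k^2/D_k$. The cross term $V_1=\sum_{\mathcal G}M_ky_k\varrho_k$ satisfies
\[
\dot V_1=\sum_{\mathcal G}\big[-\varrho_k^2+(p_k-D_ky_k)\varrho_k+M_ky_k(L\dot\theta)_k\big]
\le-\tfrac12\sum_{\mathcal G}\varrho_k^2+K^{O(1)}|\dot V_0| .
\]
On a forest, each line flow is a sum of entries of $\varrho$. So, for a small moderate $\epsilon$, the function $V_0+\epsilon V_1$ proves exponential decay with a moderate rate and a moderate overshoot.

At $x_c$ the line $e$ has weight zero, and $\hat w$ changes only its angle. Deleting this angle identifies $A$ with the linearization on the two remaining subtrees. Hence $\|W\|$ and $\|A^{-1}\|$ are $K^{O(1)}$. The same bound holds for $B$, $\hat w$, $\ell$, the first three derivatives of $f$, $1/a$ and $1/|b_k|$. By the arcsine formula, it also holds for the constant in $|X(u)-x_c|\le C\sigma$. The retained points are at least $\lambda_0$ apart from each other and from $0$, and $X(U)$ is at least $1/K$ inside the limits.

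The proofs of Lemmas~\ref{lem:riccati} and \ref{lem:trap} impose a fixed number of smallness conditions on $r$, each polynomial in these quantities. Thus $r$ can be taken moderate. On $\cK$ all slacks, and hence all line weights, then have moderate lower bounds. The decay estimate bounds $J(u)^{-1}$, $W(u)$, $W(u)^{-1}$ and the derivative of $W(u)$ by $K^{O(1)}$. So the constants $C_r$ are $K^{O(1)}$, and $\rho_0\ge K^{-C_0}$.
\end{proof}

The design of controllers that enlarge the admissible disturbance is also raised in \cite{lee}. Theorem~\ref{thm:radial} identifies an optimal one among storage devices.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:radial}, let $\hat u$ be any measurable disturbance with $\|\hat u(t)\|_\infty\le\lambda_0$, with no ramp limit. Let a storage device at bus $k$ add $\bar u_k(u_k-\hat u_k)$ to the disturbance input, where
\[
\tau\dot u_k+u_k=\hat u_k,\qquad u_k(0)=0,\qquad\tau=2\lambda_0K^{C_0}.
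\]
Then the limits hold, and the stored energy deviates from its initial value by at most $\tau\lambda_0\bar u_k$. No storage policy with bounded energy, even a centralized or noncausal one, achieves a larger magnitude bound.
\end{corollary}
\begin{proof}
The net disturbance $u$ is $(\lambda_0,K^{-C_0})$-admissible, and $\int_0^t(\hat u_k-u_k)=\tau u_k(t)$. Conversely, an injection with bounded integral adds only a bounded term in the necessity argument above.
\end{proof}

\section{Examples}

\subsection{Two Machines}
The ramp limit in Theorem~\ref{thm:radial} cannot be dropped. Take two identical generators with $P=0$, $\phi=1$ and $\bar u=(1,1)$, so that $\lambda_0=1$. Apply the step $u=(3/4,-3/4)$. In the limit $D,T,1/R\to0$, the line angle $z$ satisfies $M\dot z^2/4=3z/4-(1-\cos z)$, which is positive for all $z>0$. So $z$ passes any fixed limit in finite time. This persists for small positive $D,T,1/R$ and steep ramps.

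\subsection{A Five-Bus Ring}
Theorem~\ref{thm:radial} does not extend to meshed networks. Let line $e$ join buses $e$ and $e+1$ modulo $5$. For $s>2$ and small $d_0>0$, take
\[
\phi=\Big(\frac2{s+3},\frac2s,2,2,2\Big),\qquad
\delta^c=\frac\pi3(2,1,-1,-1,-1),\qquad
(d_k)=(s+1,2,d_0,d_0,d_0),
\]
where $\delta^c$ lists the line angles. Buses 1 and 2 are generators, and the others are loads.

The line weights are $(-1/(s+3),1/s,1,1,1)$. By the Cauchy--Schwarz inequality, $L\succeq0$, with kernel spanned by the constants and $w\propto(2,-s-1,-1,0,1)$. Note that $\sum d_kw_k=0$. Up to a positive factor, a deviation with line angles $z_1,\dots,z_5$ has
\[
N=z_1^2-z_2^2+z_3^2+z_4^2+z_5^2 .
\]
The line angles of $\hat w$ are proportional to $(s+3,-s,-1,-1,-1)$, on which this form equals $6s+12>0$.

Disturb buses 1 and 4, with $\bar u_1=\bar u_4=1$. Fix a small $\lambda_s$, and choose the balanced injections $P$ so that $\delta^c$ is the steady state for $u_c=(\lambda_s,0)$. Then $w_1>0$, and bus 4 is free with $w_4=0$. As $d_0\to0$, the line angles of $S$ tend to a positive multiple of
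\[
\Big(0,\ -\frac s{s+1},\ -\frac1{s+1},\ \frac12,\ \frac12\Big).
\]
Up to a common positive factor, it follows that
\[
Q_0(1)\to\frac{3-s}{2(s+1)},\qquad q(1)\to\frac{s^2}{6s+12}-\frac{3-s}{2(s+1)}>0 .
\]

Take narrow angle limits around $\delta^c$ and wide frequency limits, and then take $\lambda_s$ small. Eliminating $\eta$ from the steady-state equations \eqref{normal} leaves a strictly convex scalar equation in $\zeta$. For $u\in U\setminus\{u_c\}$ it has one negative root, which depends continuously on $u$ and is regular by \eqref{slope}. For $u=u_c$ its only nearby root is $0$. Hence $\lambda_s$ is the static limit, and $u_c$ is the only fold. It is nondegenerate and isolated.

For $s=5/2$ we have $Q_0>0$, so the loss is linear in $\rho$. For $s=4$ we have $Q_0<0$. As $\omega\to\infty$, however, the response concentrates at bus 4, with line angles proportional to $(0,0,-1,1,0)$. So $Q_\omega>0$ for large $\omega$, and the loss is of order $\rho^2$. In both cases, for every $\rho>0$, the limits are violated by a disturbance whose ramp rate is at most $\rho$ and whose every instantaneous value has a stable and secure steady state.

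\section{Conclusion}
A positive ramp limit can close the whole gap between dynamic and static security. It does so in every capacity-limited radial network that is disturbed at all buses, and in meshed networks whose nondegenerate isolated folds lie at corners of the disturbance box. On faces of the box, a straight sweep or a small oscillation can reduce the margin at every positive ramp rate, and $Q_\omega$ tells which of them does.

These results concern small ramp limits. We have not optimized the exponent $C_0$, and the guaranteed range of ramp rates may be far smaller than the true one. The borderline cases of the frequency test, and the exact margin for fast disturbances, are not settled here.

\end{document}
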